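# The Rank Pricing Problem with few characteristics: a dimension threshold for short preference lists

Claude

*Autonomous unpublished manuscript*

**Abstract**

Customers often compare products through a handful of characteristics, and one may hope that this makes pricing easier. We study this question for the Rank Pricing Problem, with each customer ranking by distance the products that lie close to an ideal point. Suppose that the length of the lists and the number of distinct budgets are bounded. With two characteristics, we give a polynomial-time approximation scheme. With three, we prove that the problem is exactly as hard to approximate, by randomized algorithms, as it is for arbitrary lists with the same bounds. For lists of polylogarithmic length and arbitrary budgets, both results hold in quasi-polynomial time. We deduce that no constant ratio is achievable on all three-dimensional instances unless NP ⊆ BPP. For linear scores, the threshold lies between three and four characteristics. The reduction rests on a general theorem: up to any fixed additive error, every maximum constraint satisfaction problem of bounded arity and alphabet reduces, in randomized polynomial time, to instances in which each constraint acts on the nearest neighbours of a point of $\mathbb R^3$, in order of distance.

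**Keywords:** Rank Pricing Problem, Euclidean Preferences, Approximation Schemes, Hardness of Approximation, Constraint Satisfaction

## 1 Introduction

A company that prices a line of substitute products must anticipate where a customer will turn when a favourite becomes too expensive. Ranked lists are a flexible description of this behaviour. In applications, however, the lists are rarely arbitrary, since they result from comparing a few attributes such as size, quality or location. It is natural to ask how much an algorithm can gain from this structure.

In the Rank Pricing Problem (RPP), each customer has a budget and a ranked list, and buys the first affordable product on it. The model goes back to Rusmevichientong et al. [21]. A single price achieves a logarithmic approximation ratio, as Aggarwal et al. [1] showed for the related min-buying rule, under which the cheapest product of the list is bought. Briest and Krysta [5] proved superconstant hardness for min-buying, and for rank-buying with budgets that depend on the product. Chalermsook et al. [7, 9] obtained nearly tight bounds for min-buying. Calvete et al. [6] developed formulations and branch-and-cut algorithms for the RPP. Their main experiments adapt the Characteristics Model of Fernandes et al. [15], so that the lists come from additive scores over a large number of characteristics.

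The closest study of a fixed number of characteristics is that of Chalermsook, Elbassioni, Nanongkai and Sun [8]. Their customers consider the products that pass a threshold in each of $d$ attributes. For min-buying, they give a quasi-polynomial approximation scheme when $d=2$ and prove APX-hardness when $d=4$. Their larger hardness factors require the dimension to grow. For covering problems, Elbassioni, Gajjala and Ray [13] recently ruled out constant factors in fixed dimension, for instance for hitting halfspaces in $\mathbb R^6$. Neither work concerns the order of the elements of a set, on which the RPP depends.

In this paper, we locate the dimension at which geometry stops helping when lists are short. Let $L$ bound the length of the lists and $M$ the number of distinct budgets. For fixed $L$ and $M$, ideal-point instances in the plane have a polynomial-time approximation scheme (Theorem 5.4). In $\mathbb R^3$ they have the same randomized approximation threshold as arbitrary instances (Corollary 4.2). If $L$ is polylogarithmic and $M$ is arbitrary, the scheme and the reduction take quasi-polynomial time. Unless NP has randomized quasi-polynomial algorithms, three-dimensional instances cannot be approximated within some power of the logarithm of the number of customers, nor within $L^{1-\eta}$ for any $\eta>0$ and large fixed $L$ (Theorem 4.5). Under the same assumption, these bounds hold for the four-attribute min-buying problem of [8].

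The main tool is Theorem 3.2, which applies to arbitrary constraints. It replaces each variable by many copies and places them in $\mathbb R^3$ so that treating the copies differently brings almost no benefit. We borrow from Chen et al. [10] and Pach and Tardos [19] the idea of exposing one coordinate of a random point set digit by digit and taking a union bound over colourings. They apply it to uniformly random points. The new ingredient is a rule for choosing the digits that reproduces a prescribed instance, with its rankings, at every scale.

Section 2 contains the model and some elementary bounds. Section 3 proves the embedding theorem, and Section 4 applies it to the RPP. The approximation scheme is developed in Section 5. Section 6 treats min-buying and assortment optimization, and Section 7 lists the questions that remain open.

## 2 The model

An instance has a set $I$ of products and a set $K$ of customers. Customer $k$ has a budget $b_k>0$ and a nonempty, strictly ordered list $S^k\subseteq I$. Different customers may be identical. Given prices $p$, customer $k$ buys the first $i\in S^k$ with $p_i\le b_k$, if there is one. We write $\mathrm{Rev}(p)$ for the total payment, $\mathrm{OPT}$ for its maximum and $W=\sum_k b_k$. Lists have length at most $L$, and there are $M$ distinct budgets.

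Let $\Sigma$ consist of the budgets and $\infty$. A product priced at $\infty$ is *withdrawn*. Rounding every price up to an element of $\Sigma$ changes no purchase, so we only consider prices in $\Sigma$.

**Definition 2.1.** An instance is *$d$-Euclidean* if it is given with points $e^i,o^k\in\mathbb Q^d$ and rational numbers $t_k$ such that
$$S^k=\{i:\|e^i-o^k\|^2<t_k\},$$
ordered by strictly increasing distance. It is *$d$-linear* if it is given with $e^i,a^k\in\mathbb Q^d$ and rational $t_k$ such that $S^k=\{i:\langle a^k,e^i\rangle>t_k\}$, ordered by strictly decreasing score.

The maps $e\mapsto(e,\|e\|^2)$ and $o\mapsto(2o,-1)$ show that every $d$-Euclidean instance is $(d+1)$-linear.

Let $r_i=\max_b\, b\,|\{k:i\in S^k,\ b_k\ge b\}|$ be the revenue that product $i$ can earn when offered alone, and put $r(X)=\sum_{i\in X}r_i$. The following bounds come from the single-price argument of [1] and the random withdrawal argument of [4, 5].

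**Proposition 2.2.** *Let $\mu=\min\{M,1+\ln|K|\}$. Then:*

*(a) $W\le\mu\,\mathrm{OPT}$.*

*(b) $r(I)\le eL\,\mathrm{OPT}$.*

*(c) Withdrawing a set $X$ of products lowers the optimum by at most $r(X)$.*

*Proof.* The uniform price $b$ earns $b\,|\{k:b_k\ge b\}|$. Hence the customers with any one budget contribute at most $\mathrm{OPT}$ to $W$, and the $j$-th largest of the $b_k$ is at most $\mathrm{OPT}/j$. This proves (a).

For (b), offer each product independently with probability $1/L$, at a price attaining $r_i$. A given member of a list is its only offered product with probability at least $L^{-1}(1-1/L)^{L-1}\ge1/(eL)$.

For (c), product $i$ earns at most $r_i$ in an optimal solution, and customers who were buying outside $X$ keep their purchase. □

In particular, the ratios $\mu$ and $eL$ are achievable in randomized polynomial time on all instances.

## 3 Embedding constraints in three dimensions

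In this section we use no property of the buying rule. A *constraint system* has a set $V$ of variables, a finite alphabet $\Sigma$ and a finite family $Z$ of constraints. Constraint $z$ has a *scope* $(v_{z,1},\dots,v_{z,L_z})$ of distinct variables, with $1\le L_z\le L$, and an efficiently computable payoff $\Phi_z:\Sigma^{L_z}\to[0,1]$. We assume that every variable occurs in a scope. The value $\mathrm{val}(g)$ of an assignment $g:V\to\Sigma$ is its average payoff.

**Definition 3.1.** A *lift* is a constraint system on a set $P$ of variables, together with a labelling $\varphi:P\to V$, such that:

1. each of its constraints is a *copy* of some $z\in Z$, meaning that it has payoff $\Phi_z$ and that $\varphi$ maps its scope, in order, onto the scope of $z$;
2. all $z\in Z$ have the same positive number of copies.

Since $\mathrm{val}(g\circ\varphi)=\mathrm{val}(g)$, lifting never lowers the optimum. The difficulty is to prevent it from rising.

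**Theorem 3.2.** *Let $0<\varepsilon<1$ and $T=\lceil 8L^2(1+\ln|\Sigma|)/\varepsilon^2\rceil$. A randomized algorithm, with running time $(2L|Z|/\varepsilon)^{O(T)}$ times a polynomial in the input size, constructs a lift and points $e^u\in\mathbb Q^3$, $u\in P$, with the following properties.*

*(a) Each copy of $z$ comes with a centre $o\in\mathbb Q^3$. Its scope is ordered by strictly increasing distance from $o$, and all other points are strictly farther away.*

*(b) Each scope is the set of points whose first two coordinates lie in some axis-parallel rectangle.*

*(c) With probability at least $1-e^{-|P|}$, every $f:P\to\Sigma$ can be converted, in time polynomial in the size of the lift, into $g:V\to\Sigma$ with $\mathrm{val}(g)\ge\mathrm{val}(f)-\varepsilon$.*

The proof occupies the next three subsections.

### 3.1 Construction of the lift

Repeat every constraint $\lceil2L/\varepsilon\rceil$ times, which changes no value, and keep the name $Z$ for the new family. Then $N=\sum_zL_z$ satisfies
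$$2L/\varepsilon\le N\le L|Z|. \tag{1}$$

Call the integers $0,\dots,N-1$ *slots*, and divide them into consecutive intervals, one of length $L_z$ for each $z$. Let $c_z$ be the midpoint of the interval of $z$ plus $1/8$. The interval consists of the $L_z$ integers nearest to $c_z$. Since $2c_z\in\mathbb Z+1/4$, distinct integers $s,s'$ satisfy
$$|(s-c_z)^2-(s'-c_z)^2|=|s-s'|\,|s+s'-2c_z|\ge1/4. \tag{2}$$
Give the $r$-th nearest slot to $c_z$ the label $v_{z,r}$, for $1\le r\le L_z$. For example, a scope $(v,v',v'')$ placed on slots $0,1,2$ has $c_z=9/8$, and the labels read $v'',v,v'$.

Let $P=\{0,\dots,N-1\}^{T+1}$. A point $u=(y_1,\dots,y_{T+1})$ receives as its label $\varphi(u)$ that of slot $y_1$. In $T$ rounds we give it further digits $x_1,\dots,x_T\in\{0,\dots,N-1\}$.

For $1\le j\le T$, a *$j$-block* is the set of points with prescribed values of
$$x_1,\dots,x_{j-1}\quad\text{and}\quad y_{j+1},\dots,y_{T+1}.$$
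There are $N^T$ such blocks, and they are known before round $j$. In that round, independently for each $j$-block $A$, choose a uniformly random label-preserving bijection $s_A$ from $A$ to the slots, and set
$$x_j(u)=s_A(u)+y_{j+1}(u)\bmod N,\qquad u\in A. \tag{3}$$
The shift in (3) is what allows the process to continue.

**Lemma 3.3.** *Every block admits a label-preserving bijection to the slots.*

*Proof.* For a 1-block, use $u\mapsto y_1$. Suppose that round $j<T$ has been carried out, and fix a $(j+1)$-block. For each value of $y_{j+1}$, it contains exactly one point of the corresponding $j$-block, namely the point sent to slot $x_j-y_{j+1}\bmod N$. Here $x_j$ is prescribed, so each slot occurs exactly once as $y_{j+1}$ varies. □

For each block $A$ and each $z\in Z$, the points sent by $s_A$ to the interval of $z$, ordered according to their labels, form a *candidate* copy of $z$. Equation (3) shifts this interval cyclically. We retain the candidate if the leftmost slot of the interval moves into $\{0,\dots,N-L\}$, which ensures that the interval does not wrap around.

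For each $z$ and $j$, this happens in exactly a fraction $1-(L-1)/N$ of the $j$-blocks. The retained candidates therefore form a lift.

### 3.2 Geometric realization

Put $Q=50N^2$ and
$$X(u)=\sum_{h=1}^Tx_hQ^{-h},\qquad Y(u)=\sum_{h=1}^{T+1}y_hQ^h,\qquad e^u=(X,Y,X^2).$$

**Lemma 3.4.** *Properties (a) and (b) hold for every outcome of the construction.*

*Proof.* Consider a retained copy of $z$ in a $j$-block $A$ with prescribed digits $\bar x_h$ and $\bar y_h$. Let $c\in(0,N)$ be the position of $c_z$ after translation along with its interval. Define
$$X_0=\sum_{h<j}\bar x_hQ^{-h}+cQ^{-j},\qquad Y_0=\sum_{h>j}\bar y_hQ^h,\qquad\gamma=Q^{4j+1},$$
and take $o=(\gamma X_0,\ Y_0,\ (1-\gamma)/2)$. Expanding the squares gives
$$\|e^u-o\|^2=\gamma(X-X_0)^2+(Y-Y_0)^2+X^4+\text{constant}.$$
Thus distance from $o$ orders the points in the same way as
$$q(u)=\big(Q^j(X-X_0)\big)^2+Q^{-2j-1}\big((Y-Y_0)^2+X^4\big).$$

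If $u\in A$, then $Q^j(X-X_0)=x_j-c+\xi$ with $0\le\xi\le N/Q$. Moreover, $|Y-Y_0|\le NQ^j$ and $0\le X<1$. Hence
$$|q(u)-(x_j-c)^2|\le5N^2/Q=1/10.$$
By (2), the points of $A$ are strictly ordered by $|x_j-c|$. All of them have $q(u)<N^2+1$.

Now let $u\notin A$. If $x_h\ne\bar x_h$ for some $h<j$, the first such $h$ gives $|X-X_0|\ge Q^{-h}/2\ge Q^{1-j}/2$. Otherwise $y_h\ne\bar y_h$ for some $h>j$, and the last such $h$ gives $|Y-Y_0|\ge Q^h/2\ge Q^{j+1}/2$. In both cases $q(u)\ge Q/4>N^2+1$. This proves (a).

The same estimates show that the rectangle $|X-X_0|\le L_zQ^{-j}/2$, $|Y-Y_0|\le NQ^j$ contains exactly the scope, which proves (b). □

There are $N^{T+1}$ points, and all coordinates have $O(T\log N)$ bits. This gives the stated running time.

### 3.3 Preservation of the value

**Lemma 3.5.** *Property (c) holds.*

*Proof.* The set $P$ and its labels do not depend on the random choices. Put $n=|P|$, and fix $f:P\to\Sigma$ before those choices are made.

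For a block $A$, define a random assignment $g_A:V\to\Sigma$ as follows. Independently for each $v$, choose a uniform point of $A$ with label $v$, and give $v$ the value of $f$ at that point. Let $m_A=\mathbb E\,\mathrm{val}(g_A)$. For a $j$-block, $m_A$ is determined before round $j$.

Let $F_A$ be the total payoff of $f$ on the $|Z|$ candidates of $A$. The bijection $s_A$ consists of independent uniform bijections, one for each label, and the labels in a scope are distinct. So the values of $f$ on the candidate copy of $z$ have the same distribution as the values of $g_A$ on the scope of $z$. Consequently,
$$\mathbb E[F_A\mid\text{choices made before }s_A]=|Z|\,m_A.$$

Process the $TN^T$ blocks round by round, and reveal each $s_A^{-1}$ one slot at a time. Two possible points for the next slot have the same label. Exchanging them gives a bijection between the corresponding completions of $s_A$. It affects at most two candidates, so it changes $F_A$ by at most 2.

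Concatenating the Doob martingales of the $F_A$ therefore expresses
$$D=\sum_A(F_A-|Z|m_A)$$
as a sum of $Tn$ martingale differences, each confined, given the past, to an interval of length 2. The Azuma–Hoeffding inequality [17] gives $\Pr(D\ge a)\le\exp(-a^2/(2Tn))$.

Take $a=\varepsilon TN^T|Z|/2$, which is at least $\varepsilon Tn/(2L)$ by (1). Then
$$\Pr(D\ge a)\le\exp\!\big(-\varepsilon^2Tn/(8L^2)\big)\le(e|\Sigma|)^{-n}.$$
There are $|\Sigma|^n$ assignments $f$. Hence, with probability at least $1-e^{-n}$, every $f$ has average payoff at most $\max_Am_A+\varepsilon/2$ over all candidates.

The fraction of candidates discarded is $(L-1)/N\le\varepsilon/2$, so this average is at least $\mathrm{val}(f)-\varepsilon/2$. Thus some block has $m_A\ge\mathrm{val}(f)-\varepsilon$. Since $|\Sigma|^L\le n$, we can compute every $m_A$ by enumeration. Applying the method of conditional expectations to the best block yields $g$. □

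This completes the proof of Theorem 3.2.

## 4 Rank pricing with three characteristics

### 4.1 Equivalence with the general problem

**Theorem 4.1.** *Given an RPP instance and $0<\varepsilon<1$, a randomized algorithm constructs a positive integer $\Gamma$ and a 3-Euclidean instance with the same budgets and list lengths. Its revenue $\mathrm{Rev}'$ and optimum $\mathrm{OPT}'$ satisfy:*

*(a) $\mathrm{OPT}'\ge\Gamma\,\mathrm{OPT}$.*

*(b) With probability at least $0.99$, every price vector $p'$ of the new instance can be converted into $p$ with*
$$\mathrm{Rev}(p)\ge\mathrm{Rev}'(p')/\Gamma-\varepsilon\,\mathrm{OPT}.$$

*The construction and the conversion take time $(2L|K|/\varepsilon)^{O(L^2\mu^2\varepsilon^{-2}\log(M+1))}$ times a polynomial in the input size.*

*Proof.* Let $\Delta=\max_kb_k/|K|$, and let $w_k$ be the least of $1,2,4,\dots$ with $\Delta w_k\ge b_k$. Then $w_k\le2|K|$ and
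$$\Delta\sum_kw_k\le\sum_k(\Delta+2b_k)\le3W.$$
Take as variables the products that occur in some list, and take $\Sigma$ as the alphabet. Represent customer $k$ by $w_k$ identical constraints with scope $S^k$, whose payoff is the payment of $k$ divided by $\Delta w_k$. Then $\mathrm{Rev}(p)=\Delta|Z|\,\mathrm{val}(p)$.

Apply Theorem 3.2 with error $\varepsilon/(3\mu)$. Let $\Gamma_0$ be the number of copies of each constraint, $w=\max_kw_k$ and $\Gamma=\Gamma_0w$. The points of the lift are the new products. Replace each copy of a constraint of $k$ by $w/w_k$ customers with budget $b_k$. Place them at the centre of the copy, with a threshold that selects exactly its scope.

The new instance is 3-Euclidean, and $\mathrm{Rev}'(p')=\Gamma\Delta|Z|\,\mathrm{val}(p')$. Taking $p'=p\circ\varphi$ gives (a). Part (b) follows from Theorem 3.2(c), since $\Delta|Z|\,\varepsilon/(3\mu)\le\varepsilon W/\mu\le\varepsilon\,\mathrm{OPT}$. □

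**Corollary 4.2.** *For every fixed $L$ and $M$, the infimum of the ratios achievable in randomized polynomial time is the same for 3-Euclidean, 4-linear and arbitrary instances with these bounds.*

*Proof.* The three classes are nested, and for fixed $\varepsilon$ the reduction is polynomial. It turns a $\rho$-approximation for the smallest class into an algorithm that earns $(1/\rho-\varepsilon)\mathrm{OPT}$ on the largest. □

For fixed $\varepsilon$, polylogarithmic $L$ and arbitrary budgets, the reduction is quasi-polynomial, because $\mu\le1+\ln|K|$.

### 4.2 Hardness of approximation

To obtain explicit bounds we need hard instances with one budget per customer and with both $L$ and $M$ under control. We derive them from min-buying, where customer $k$ pays $\min_{i\in S^k}p_i$ if this is at most $b_k$, and nothing otherwise. Prices may again be restricted to $\Sigma$. We denote the min-buying optimum by $\mathrm{OPT}_{\min}$.

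**Lemma 4.3.** *In a min-buying instance with sets of size at most $L$, replace each customer by $L!$ rank-buying customers with the same set and budget, using every order equally often. The resulting RPP instance satisfies*
$$\mathrm{OPT}_{\min}\le\mathrm{OPT}/L!\le2e(\lceil\log_2L\rceil+1)\,\mathrm{OPT}_{\min}.$$

*Proof.* Fix prices, and suppose that a customer can afford $a\ge1$ products of the set, whose prices sum to $s$. Its replacements pay $s/a$ on average, which gives the first inequality.

For the second, retain each product independently with probability $2^{-j}$, where $j$ is uniform in $\{0,\dots,\lceil\log_2L\rceil\}$. For the value of $j$ with $a\le2^j<2a$, the expected min-buying payment is at least $s\,2^{-j}(1-2^{-j})^{a-1}\ge s/(2ea)$. □

We use the following form of Label Cover, which follows from the PCP and parallel repetition theorems [3, 20] (see [14] for regularity). For every integer $s\ge2$, a 3SAT formula of size $\nu\ge2$ can be transformed in time $\nu^{O(\log s)}$ into a bipartite graph $(U,V,E)$, regular on $U$, with maps $\pi_{uv}:[R]\to[R]$, where $R\le s^{O(1)}$. A labelling $a:U\cup V\to[R]$ satisfies the edge $uv$ if $\pi_{uv}(a(v))=a(u)$. If the formula is satisfiable, some labelling satisfies every edge. Otherwise, none satisfies more than a fraction $1/s$.

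The next construction uses geometric budgets with inversely proportional multiplicities, as in [5, 7, 9].

**Lemma 4.4.** *For every $M\ge2$, a formula of size $\nu$ can be transformed, in time $\nu^{M^{O(1)}}$, into a min-buying instance with $M$ budgets and $L\le M^{O(1)}$. If the formula is satisfiable, then $\mathrm{OPT}_{\min}\ge W/2$. Otherwise, $\mathrm{OPT}_{\min}\le4W/M$.*

*Proof.* Take $s=M^3$. A *test* consists of a vertex $u\in U$, a sequence $v_1,\dots,v_M$ of its neighbours with repetitions allowed, and a set $C\subseteq[R]$. Probabilities below refer to a uniformly random test. Associate with a test the sets
$$H=\{v_1\}\times[R],\qquad F=\{(v_i,a):i\in[M],\ \pi_{uv_i}(a)\in C\}.$$
The products are the elements of $V\times[R]\times[M]$. For each test and each $\ell\in[M]$, create $M^{M-\ell}$ customers with budget $M^\ell$ and set
$$S_\ell=(F\times\{1,\dots,\ell-1\})\cup(H\times\{\ell,\dots,M\}).$$
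All these groups have the same total budget, and $|S_\ell|\le M^2R$.

Given a labelling $a$ that satisfies every edge, price $(v,a(v),\ell)$ at $M^\ell$ and withdraw the other products. Whenever $a(u)\notin C$, all customers of the test pay their whole budget. This earns at least $W/2$.

Now suppose that the formula is unsatisfiable. We claim that every $A\subseteq V\times[R]$ satisfies
$$\Pr(A\cap H\ne\emptyset,\ A\cap F=\emptyset)\le2/M. \tag{4}$$
Call $v$ *active* if $A$ contains a pair $(v,a)$, and choose $a(v)$ from such a pair. Label the other vertices of $V$ arbitrarily. For $i\ne i'$, the projections $\pi_{uv_i}(a(v_i))$ and $\pi_{uv_{i'}}(a(v_{i'}))$ agree with probability at most $1/s$. Otherwise, labelling each $u$ by the projection from a random neighbour would satisfy too many edges.

Hence all $M$ projections are distinct, except with probability at most $1/M$. Condition on this event and on the number $t$ of indices $i$ with $v_i$ active. By symmetry, $v_1$ is active with probability $t/M$. The set $C$ avoids the $t$ projections with probability $2^{-t}$. Since $t2^{-t}\le1$, inequality (4) follows.

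Fix prices and put $A_i=\{(v,a):p_{(v,a,i)}\le M^i\}$. Call $\ell$ *successful* for a test if the lowest price in $S_\ell$ is $M^\ell$. Let $\ell<\ell'$ be consecutive successful levels. A product of price $M^\ell$ in $S_\ell$ cannot belong to $S_{\ell'}$, so it lies in $H\times\{i\}$ for some $\ell\le i<\ell'$. Thus $A_i$ meets $H$. It also misses $F$, because $F\times\{i\}\subseteq S_{\ell'}$.

Different consecutive pairs give different indices $i$. By (4), the expected number of successful levels is at most $1+M(2/M)=3$. At any other level, customers pay at most $1/M$ of their budget. The revenue is therefore at most $4W/M$. □

**Theorem 4.5.** *The following statements hold for the 3-Euclidean RPP and randomized algorithms.*

*(a) Unless NP ⊆ BPP, for every constant $\rho$ there are constants $L$ and $M$ for which no polynomial-time $\rho$-approximation exists.*

*(b) There is $c>0$ such that, unless NP has bounded-error quasi-polynomial algorithms, no quasi-polynomial-time algorithm achieves the ratio $(\log|K|)^c$, even for lists of polylogarithmic length.*

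*(c) Under the assumption in (b), for every $\eta>0$ and every sufficiently large fixed $L$, no polynomial-time algorithm achieves the ratio $L^{1-\eta}$ on lists of length at most $L$ with arbitrary budgets.*

*Proof.* Apply Lemma 4.4, Lemma 4.3 and Theorem 4.1 with $\varepsilon=1/2$, in this order. The result is a randomized reduction with gap $\Omega(M/\log M)$ and running time at most $\nu^{M^{c_0}}$, for an absolute constant $c_0$. Constant $M$ gives (a).

For (b), take $M=\lceil\log_2\nu\rceil$. Then $M-1\le\log_2|K|\le M^{c_0+1}$, so the lists have polylogarithmic length. For large $\nu$, the gap exceeds $(\log|K|)^c$ with $c=1/(2c_0+2)$.

For (c), we use the case of constant set size in [9, Theorem 1.1]. For every $\eta>0$ and large constant $L$, approximating min-buying with sets of size at most $L$ within $L^{1-\eta/2}$ is NP-hard under randomized reductions. Lemma 4.3 loses a factor $O(\log L)$. Theorem 4.1 then loses a constant factor and takes quasi-polynomial time. □

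The exponent in (c) is best possible, since the ratio $eL$ is achievable.

## 5 An approximation scheme below the threshold

Throughout this section the instance is 3-linear, which includes the 2-Euclidean case. We discard products that appear in no list. If $|I|\le5L$, we enumerate all price vectors, so assume that $|I|>5L$. Our aim is to withdraw products of little value until dynamic programming becomes possible.

For $(a,t)\in\mathbb R^4$, put $h_i(a,t)=\langle a,e^i\rangle-t$, and let $c_k=(a^k,t_k)$. Thus $i\in S^k$ exactly when $h_i(c_k)>0$. Only these sets matter for the decomposition. By increasing each $t_k$ slightly and then perturbing, we may assume that any four of the $c_k$ are linearly independent.

Let $\mathcal C$ be the cone generated by the $c_k$. Let $G$ be the graph on $I$ in which $i$ and $j$ are adjacent if $h_i$ and $h_j$ are both positive at some point of $\mathcal C$. This graph can be computed by linear programming, and every list is a clique in it.

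**Lemma 5.1.** *The cone $\mathcal C$ is a cone over a three-dimensional polytope $\Pi$. At each of its points, at most $4L$ of the $h_i$ are positive. Moreover, $G$ has an orientation with maximum out-degree $d=O(L^4)$.*

*Proof.* If $\mathcal C$ were not pointed, a minimal positive dependence among the $c_k$ would involve five vectors spanning $\mathbb R^4$. Every $h_i$ would be positive on one of them, giving $|I|\le5L$. Hence $\mathcal C$ is pointed. There are more than five customers, so it is also full-dimensional.

By Carathéodory's theorem, each point of $\mathcal C$ is a nonnegative combination of at most four of the $c_k$. This gives the bound $4L$.

For $A\subseteq I$, every edge of $G[A]$ therefore lies in a set of at most $4L$ points cut off from $\{e^i:i\in A\}$ by a halfspace. Clarkson and Shor [11] proved that $m$ points of $\mathbb R^3$ have $O(ms^2)$ such subsets of size at most $s$. A small perturbation of the points destroys none of these subsets, so general position is not needed. Thus $G[A]$ has $O(L^4|A|)$ edges for every $A$. Repeatedly removing a vertex of minimum degree gives the orientation. □

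The next lemma applies planar separators to an arrangement of curves, in the spirit of Fox and Pach [16]. We use Miller's theorem [18]: in a vertex-weighted plane triangulation with $m$ vertices, one can efficiently find a simple cycle of length $O(\sqrt m)$ with at most $2/3$ of the weight strictly on either side.

**Lemma 5.2.** *There is $\kappa=O(L^2)$, $\kappa\ge1$, with the following property. Let $A\subseteq I$ carry integer costs $1\le\omega_i\le\beta$ and nonnegative masses. In time polynomial in the input size and $\omega(A)$, one can find $U\subseteq A$ such that*
$$\omega(U)\le\kappa\sqrt{\beta\,\omega(A)}$$
*and every component of $G[A\setminus U]$ has at most $2/3$ of the total mass.*

*Proof.* If $h_i$ and $h_j$ are positive at a point of $\Pi$, they are also positive at a point of its boundary $\partial\Pi$. Indeed, we can move within $\Pi$ in a direction along which both are constant. Choose such a boundary witness for every edge of $G[A]$. Choose also distinct points $m_i\in\partial\Pi$ with $h_i(m_i)>0$.

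Associate with each $i\in A$ a family of $\omega_i$ *caps* $\{x\in\partial\Pi:h_i(x)>\theta\}$. The values $\theta>0$ are generic, and small enough that each cap of $i$ contains $m_i$ and the witnesses of all edges at $i$.

A cap is a connected subset of the topological sphere $\partial\Pi$, and its boundary is empty or a convex polygon. Two boundaries meet at most twice, and only if their products are adjacent. No three boundaries have a common point. By Lemma 5.1 there are at most $2d\beta\,\omega(A)$ crossings.

Form a plane graph from these boundaries and the points $m_i$. Subdivide its arcs to make it simple, and triangulate it. Put the mass of $i$ on $m_i$. Miller's theorem gives a balanced cycle with $O(L^2\sqrt{\beta\,\omega(A)})$ vertices.

A cap meeting the cycle either has a vertex of the cycle on its boundary or contains the whole cycle. Each vertex accounts for at most two caps of the first kind. The number of caps of the second kind is at most $\min\{4L\beta,\omega(A)\}\le\sqrt{4L\beta\,\omega(A)}$.

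Let $U$ consist of the products all of whose caps meet the cycle. Its cost is as required. Each $i\notin U$ has a cap lying on one side of the cycle, namely the side of $m_i$. Caps of adjacent products intersect, so all points $m_i$ of a component of $G[A\setminus U]$ lie on the same side. □

We now apply these separators recursively, keeping the heaviest products instead of deleting them. Exceptional vertices play a similar role in the weighted separators of Dvořák [12].

**Lemma 5.3.** *Let $w_i\ge1$ be integers with $w(I)\le2|I|$, and let $0<\delta<1$. Put $D=1+\log_{3/2}w(I)$ and $t=\lceil400\kappa^2D/\delta^2\rceil$. In polynomial time one can find $X\subseteq I$ with $w(X)\le\delta w(I)$, and a tree decomposition of $G-X$ whose bags have size at most $6t$.*

*Proof.* Each recursive call receives a set $J$, initially $I$. Let $Y$ be the set of undeleted neighbours of $J$ outside $J$. We maintain $|Y|\le5t$. If $|J|\le t$, create the bag $Y\cup J$ and stop.

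Otherwise, let $H$ consist of the $t$ heaviest products of $J$, create the bag $Y\cup H$, and put
$$\beta=\left\lceil\frac{w(H)}t+\frac{100\kappa^2w(J)}{t^2}\right\rceil.$$
Rounding at most doubles this expression, so $\beta\le4w(J)/t$. Give cost $w_i\le\beta$ to each $i\in J\setminus H$, and cost $\beta$ to each member of $Y\cup H$. The total cost is at most $25w(J)$.

Apply Lemma 5.2 to $J\cup Y$ twice, first with masses $w_i$ on $J\setminus H$ and then with unit masses on $Y\cup H$, all other masses being zero. The union $U$ of the two separators has cost at most $10\kappa\sqrt{\beta w(J)}$. In particular,
$$|U\cap(Y\cup H)|\le10\kappa\sqrt{w(J)/\beta}\le t.$$

Delete $U\cap(J\setminus H)$ and recurse on the components of the remainder of $J\setminus H$. Each has weight at most $2w(J)/3$. Its undeleted outside neighbours lie in $Y\cup H$. At most $t$ of them are in $U$, and at most $4t$ are not, so the invariant is preserved.

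The bags, joined as the calls are, form a tree decomposition. Indeed, once an undeleted product enters a bag, it stays in the descendant bags exactly as long as it has a neighbour in the current set $J$. Also, adjacent undeleted products are never sent to different calls.

It remains to bound the weight of the deleted set $X$. There are at most $D$ levels of calls, and the sets $H$ are disjoint. Summing over the calls with $|J|>t$,
$$\sum w(J)\le D\,w(I),\qquad\sum\beta\le\frac{2w(I)}t+\frac{200\kappa^2D\,w(I)}{t^2}\le\frac{4w(I)}t.$$
By the Cauchy–Schwarz inequality, $w(X)\le20\kappa\sqrt{D/t}\;w(I)\le\delta w(I)$. □

**Theorem 5.4.** *For every 3-linear or 2-Euclidean instance and every $0<\varepsilon<1$, prices earning at least $(1-\varepsilon)\mathrm{OPT}$ can be found in time*
$$(M+1)^{O(L^6\varepsilon^{-2}\log(2|I|))}$$
*times a polynomial in the input size. For fixed $\varepsilon$, this is polynomial when $L$ and $M$ are fixed, and quasi-polynomial when $L$ is polylogarithmic and $M$ is arbitrary.*

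*Proof.* Apply Lemma 5.3 with $w_i=\lceil|I|\,r_i/r(I)\rceil$ and $\delta=\varepsilon/(2eL)$. By Proposition 2.2, withdrawing $X$ costs at most
$$r(X)\le w(X)\,r(I)/|I|\le2\delta\,r(I)\le\varepsilon\,\mathrm{OPT}.$$
Each remaining list is a clique of $G-X$, so it lies in a bag. Assign each customer's payment to one such bag. Dynamic programming over the tree decomposition, with at most $(M+1)^{6t}$ price vectors per bag, solves the remaining instance exactly. □

## 6 Min-buying and assortment optimization

Since Theorem 3.2 does not depend on the buying rule, it applies to neighbouring models. In the four-attribute min-buying problem of [8], products and customers are points of $\mathbb R^4_{\ge0}$. A customer considers the products that dominate its point in every coordinate.

**Corollary 6.1.** *The three statements of Theorem 4.5 hold, under the same assumptions, for min-buying on sets cut out by axis-parallel rectangles in the plane. They also hold for the four-attribute min-buying problem.*

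*Proof.* Proposition 2.2(a) and the proof of Theorem 4.1 apply to min-buying. Use Theorem 3.2(b) in place of Theorem 3.2(a), and omit Lemma 4.3 from the proof of Theorem 4.5. The map $(X,Y)\mapsto(X,-X,Y,-Y)$, followed by a translation, turns membership in a rectangle into dominance. □

In assortment optimization under ranking preferences [2], prices are fixed and positive. The company chooses which products to offer, and each customer buys the first offered product on the list. Here no restriction on the prices is needed.

**Corollary 6.2.** *For every fixed $L$, assortment optimization has a polynomial-time approximation scheme on 2-Euclidean and 3-linear instances. On 3-Euclidean and 4-linear instances, its randomized polynomial-time approximation threshold equals that of arbitrary lists of length at most $L$.*

*Proof.* Use the alphabet {offered, withdrawn}. Let $b_k$ be the highest price on list $k$, and let $r_i$ be the price of $i$ times the number of lists containing it. Parts (b) and (c) of Proposition 2.2 hold with the same proofs, and $W\le r(I)\le eL\,\mathrm{OPT}$. The proofs of Theorems 4.1 and 5.4 now apply with $\mu=eL$ and with 2 in place of $M+1$, each copy of a product keeping its price. □

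## 7 Conclusion

For bounded list length and a bounded number of budgets, the Rank Pricing Problem passes from admitting an approximation scheme to having its full approximation difficulty when a single characteristic is added. The change occurs between two and three characteristics for ideal points, and between three and four for linear scores. Above that threshold, low dimension alone cannot improve the worst-case ratio of a randomized algorithm.

Three questions remain open. Our scheme depends on short lists, and we do not know how well planar instances with long lists can be approximated. In three dimensions, the exponent $c$ in Theorem 4.5(b) does not match the logarithmic upper bound. Finally, a deterministic version of Theorem 3.2 would give Theorem 4.5(a) for deterministic algorithms assuming only P ≠ NP.
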